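# The Price of Averaging in Prob-GParareal: Iteration Counts Can Grow Exponentially with the Number of Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of iterations needed by Prob-GParareal, a probabilistic parallel-in-time solver that propagates $n$ samples over $N$ time intervals and trains a Gaussian process (GP) at their mean. We assume a deterministic initial condition, noise-free regression with fixed hyperparameters, and corrections drawn from a mean-square Lipschitz GP prior, independently on each interval. First, we prove that if the exact dynamics contract on average, a fractional moment of the error decays geometrically with factor $1-q^n/2$, where $q>0$ depends on neither $n$ nor $N$. Then, we show that the exponential dependence on $n$ is necessary. For each Matérn kernel of smoothness $\nu>1$, we construct one non-autonomous differential equation in $\mathbb R^6$, with a correction in a single coordinate, on which Prob-GParareal needs more than $\min\{N/2-1,\,e^{n/50}/3\}$ iterations to reach accuracy $1/11$. Parareal and GParareal need $O(\log N)$. For the Gaussian kernel, the same holds with a system that depends on $N$. Training at one of the samples, instead of their mean, reaches any fixed accuracy in $O(\log(Nn))$ iterations on every system covered by our upper bound.

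## 1. Introduction

Parallel-in-time methods solve an initial value problem on $N$ intervals simultaneously. In Parareal (Lions et al., 2001), each iteration runs an expensive fine solver on all intervals in parallel and uses the results to correct a cheap coarse solver. A method that takes $K$ iterations has speed-up at most $N/K$, so its value depends on how $K$ grows with $N$. For Parareal, superlinear convergence is known on bounded time horizons (Gander and Hairer, 2008), and horizon-independent rates are known for linear dissipative problems (Gander and Vandewalle, 2007).

GParareal (Pentland et al., 2023a) and its nearest-neighbor version (Gattiglio et al., 2024) learn the correction by Gaussian process (GP) regression. Prob-GParareal (Gattiglio et al., 2026) adds uncertainty quantification by propagating $n$ samples from the GP posterior. To keep the number of fine solves at $N$ per iteration, it evaluates the fine solver only at the sample means.

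The error bounds for these three methods involve the fill distance of the training data, whose dependence on the iteration is left open. Gattiglio et al. (2026) observe that it decays exponentially and that $n$ has little effect on convergence. They argue that, with enough processors, Prob-GParareal costs as much as GParareal. We ask how far these conclusions can be turned into theorems.

**Contribution.** We work with a deterministic initial condition and a correctly specified prior that is independent across intervals. Hyperparameters are fixed and there is no nugget.

- *Convergence uniformly in $N$.* If the exact dynamics contract on average, Prob-GParareal reaches a fixed accuracy in $e^{O(n)}\log N$ iterations (Theorem 5). The coarse solver need not be stable.
- *A matching lower bound.* For Matérn kernels with $\nu>1$, one such system requires $\min\{\Omega(N),e^{\Omega(n)}\}$ iterations, while Parareal and GParareal require $O(\log N)$ (Theorem 8). About $50\log N$ samples already limit the speed-up to roughly two. For the Gaussian kernel, the system depends on $N$.
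- *Other summaries.* The coordinatewise median, or any other coordinatewise quantile, admits a lower bound of the same form on a different system (Proposition 12).
- *A remedy.* Training at one sample needs $O(\log(Nn))$ iterations under the assumptions of the upper bound, at no extra cost per iteration.

The closest analysis of a randomized Parareal method is that of Pentland et al. (2023b) for stochastic Parareal. It treats one sample, and its horizon-independent bounds assume a contractive coarse solver. In that method every sample receives a fine solve, and more samples empirically reduce the iteration count (Pentland et al., 2022). Gonzalez et al. (2025) and Lu et al. (2026) relate parallelizability to the stability of the dynamics, and the latter also treat the Jacobi iteration under contraction on average. It is therefore known that stable systems can be parallelized. To our knowledge, neither a horizon-independent rate nor an iteration lower bound was known for Prob-GParareal.

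Our proofs borrow the posterior sampling identity from the analysis of Thompson sampling (Osband et al., 2013), and a quantitative form of the no-empty-ball property of Sobolev kernels (Vazquez and Bect, 2010). It is also familiar from ensemble forecasting that an ensemble mean may lie off the attractor. In our example this situation sustains itself: training off the attractor keeps the ensemble spread out, which keeps the next mean off the attractor.

Section 2 describes the algorithms, Section 3 states the results, and Section 4 constructs the example. Section 5 discusses limitations. The proofs are in the appendices.

## 2. Background: Parareal and (Prob-)GParareal

Consider an ordinary differential equation (ODE) $\dot u=h(t,u)$ in $\mathbb R^d$, with deterministic initial value $u_0$ and grid $t_i=i$. Let $\mathscr F_i$ be its flow over $[t_i,t_{i+1}]$, let $\mathscr G_i$ be a coarse solver, and let $f_i=\mathscr F_i-\mathscr G_i$ be the correction. The target is the sequence $u_{i+1}=\mathscr F_i(u_i)$, $0\le i<N$.

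In every method below, iteration $k=0$ is the coarse trajectory, and each later iteration starts from $u_0$. Parareal computes
$$u_{i+1,k}=\mathscr G_i(u_{i,k})+f_i(u_{i,k-1}).$$

The GP methods write $f_i=\Lambda g_i$, where $\Lambda=\operatorname{diag}(\varepsilon_1,\dots,\varepsilon_d)$ contains nonnegative output scales. The coordinates of $g_i$ are modeled as independent centered GPs with kernel $\mathcal K$. Before iteration $k$, the correction $f_i$ has been evaluated at the training inputs
$$X_{i,k}=\{\bar u_{i,0},\dots,\bar u_{i,k-1}\}.$$
Let $\mu_{i,k}$ be the posterior mean of $g_i$ given its values on $X_{i,k}$, and $\sigma_{i,k}$ the posterior standard deviation of each coordinate. GParareal computes
$$u_{i+1,k}=\mathscr G_i(u_{i,k})+\Lambda\mu_{i,k}(u_{i,k}),\qquad \bar u_{i,k}=u_{i,k}.$$
Prob-GParareal computes, for $a=1,\dots,n$,
$$U^{(a)}_{i+1,k}=\mathscr G_i(U^{(a)}_{i,k})+\Lambda\Big(\mu_{i,k}(U^{(a)}_{i,k})+\sigma_{i,k}(U^{(a)}_{i,k})\,\xi^{(a)}_{i,k}\Big),\tag{1}$$
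with independent $\xi^{(a)}_{i,k}\sim\mathcal N(0,I_d)$. It takes $\bar u_{i,k}$ to be the sample mean.

More generally, a *training rule of size $m$* makes $\bar u_{i,k}$ a measurable function of $U^{(1)}_{i,k},\dots,U^{(m)}_{i,k}$, with each coordinate lying between its minimum and maximum over these samples. The mean and the coordinatewise quantiles have size $n$. The *single-sample rule* $\bar u_{i,k}=U^{(1)}_{i,k}$ has size one.

The original algorithm also freezes an initial block of intervals once consecutive ensembles there agree within a tolerance. Our upper bounds concern the iteration without freezing. Our lower bounds hold for every tolerance.

**Remark 1.** We use one GP per interval. This is the algorithm of Gattiglio et al. (2026) with time appended as an exactly integrated coordinate, and with $\mathcal K$ multiplied by a temporal correlation function that vanishes at lags of one or more.

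**Definition 2 (Iteration count).** Let $\widehat P_{i,k}$ be the empirical measure of the samples, or the Dirac measure at a deterministic iterate. With $W_2$ the Wasserstein-2 distance, set
$$K(\eta)=\min\Big\{k\ge0:\ \mathbb P\Big(\max_{i\le N}W_2(\delta_{u_i},\widehat P_{i,k})\le\eta\Big)\ge\tfrac12\Big\}.$$
A subscript on $K$ names the algorithm or the training rule.

## 3. Theoretical analysis

### 3.1 Preparatory assumptions

Norms are Euclidean and $\varepsilon=\max\{\varepsilon_1,\dots,\varepsilon_d\}$. We write $\mathscr F_{j:i}=\mathscr F_{i-1}\circ\dots\circ\mathscr F_j$, with $\mathscr F_{i:i}$ the identity. Probabilities refer to both the prior and the sampling.

**Assumption 3 (Correctly specified prior).** The maps $\mathscr G_i$ are deterministic and continuous. The coordinates of $g_0,g_1,\dots$ are independent $GP(0,\mathcal K)$ processes with continuous paths, independent of the sampling noise. For some $L>0$ and all $u,v$,
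$$\mathcal K(u,u)\le1,\qquad \mathcal K(u,u)+\mathcal K(v,v)-2\mathcal K(u,v)\le L^2\|u-v\|^2.$$

**Assumption 4 (Contraction on average).** There are $\theta\in(0,1]$, $A\ge1$ and $\gamma\in(0,1)$ such that, for all $u,v$ and $j\le i$,
$$\mathbb E\|\mathscr F_{j:i}(u)-\mathscr F_{j:i}(v)\|^\theta\le A\gamma^{i-j}\|u-v\|^\theta.$$

Conditions of this type are standard for iterated random functions (Diaconis and Freedman, 1999). They allow individual steps to expand distances greatly.

### 3.2 Prob-GParareal error bounds

**Theorem 5 (Convergence uniformly in $N$).** Let Assumptions 3 and 4 hold. There is $q\in(0,1/2]$, depending only on $d,\theta,A,\gamma$ and $\varepsilon L$, such that for every training rule of size $m$ and all $N,n,k\ge1$,
$$\max_{i\le N}\mathbb E\|U^{(a)}_{i,k}-u_i\|^\theta\le C_0\Big(1-\frac{q^m}{2}\Big)^{k-1},\qquad C_0=\frac{A(\sqrt{2d}\,\varepsilon)^\theta}{1-\gamma}.$$

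**Corollary 6.** Under the same assumptions,
$$K(\eta)\le\min\Big\{N,\ 2+2q^{-m}\log^+\!\big(2C_0Nn\,\eta^{-\theta}\big)\Big\}.$$

The proofs are in Appendix B.1. The sample mean has $m=n$, while the single-sample rule has $m=1$. Every rule returns $n$ exact draws from the posterior law of the solution (Lemma 16), so changing the rule does not affect calibration.

In the analogue of the contractive regime of Gattiglio et al. (2026, Section 4.4), the number of samples does no harm.

**Proposition 7 (Contractive regime).** Let Assumption 3 hold, let every $\mathscr G_i$ be $L_{\mathscr G}$-Lipschitz, and put $L_c^2=L^2\operatorname{tr}\Lambda^2$. If $4(L_{\mathscr G}^2+L_c^2)<1$, then under the sample mean $\max_i\mathbb E\|U^{(a)}_{i,k}-u_i\|^2$ is multiplied by at most $2/3$ at each iteration, for every $n$.

The proof is in Appendix B.2.

### 3.3 Lower bounds on the number of iterations

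Let $\mathcal K_0$ be a stationary unit-variance kernel on $\mathbb R^3$, with any length scale. We consider two cases.

**(M)** $\mathcal K_0$ is a Matérn kernel with $\nu>1$, and $k_*=\infty$.

**(G)** $\mathcal K_0$ is a Gaussian kernel, and $k_*$ is any prescribed positive integer.

**Theorem 8 (The price of averaging).** In either case, there are a non-autonomous ODE in $\mathbb R^6$ and a smooth Lipschitz coarse solver, depending only on $\mathcal K_0$ and $k_*$, that satisfy Assumptions 3 and 4. The kernel is $\mathcal K_0$ applied to the first three coordinates, and exactly one output scale is nonzero. For all $N\ge2$, $n\ge1$ and $0<\eta\le1/11$:

**(i)** Prob-GParareal with the sample mean satisfies
$$K_{\rm mean}(\eta)>\min\Big\{\frac N2-1,\ \frac{e^{n/50}}3,\ k_*\Big\}.$$

**(ii)** The other methods satisfy
$$K_{\rm Para}(\eta),\ K_{\rm GPara}(\eta)\le\log_2\frac{26N}{\eta},\qquad K_{\rm single}(\eta)\le\log_2\frac{26Nn}{\eta}.$$

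The proof is in Appendices B.4 and B.5. Combining part (i) with Corollary 6 determines the growth of the iteration count.

**Corollary 9 (Sharp dependence on $n$).** In case (M), fix $\eta\in(0,1/11]$. There is a constant $C$ such that, for $N\ge8$ and $n\ge\max\{110,\log\log N\}$, the system of Theorem 8 has
$$\tfrac1{100}\min\{n,\log N\}\le\log K_{\rm mean}(\eta)\le C\min\{n,\log N\}.$$

In particular, $q^m$ in Theorem 5 cannot be replaced by a subexponentially decaying function of $m$.

**Remark 10 (Fixed corrections and the fill distance).** The proof of part (i) works for every fixed sequence $(g_i)$ with $|g_0(0)|\ge1$. Take $g_0=\mathcal K(\cdot,0)$ and $g_i=0$ for $i\ge1$. These lie in the unit ball of the reproducing kernel Hilbert space (RKHS). Parareal and GParareal are then exact after one iteration, and (i) still holds.

The proof also shows that, for each $k\ge1$ up to the bound in (i), with probability above $1/2$ all samples at $t_{N-2}$ are at distance at least a fixed $r>0$ from $X_{N-2,k}$. Their local fill distances are then at least $r$.

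**Remark 11 (A shared GP).** Part (i) also holds if the algorithm fits a single Matérn GP in time and the first three coordinates. Inputs from other intervals are at distance at least one, so the proof only requires Lemma 15 to be applied in $\mathbb R^4$ when the system's constants are chosen.

Gattiglio et al. (2026, Section 3.2) mention medians and quantiles as alternatives to the mean. These can fail in the same way.

**Proposition 12 (Quantiles).** Let $\alpha\in(0,1)$ and train at the coordinatewise empirical $\alpha$-quantile. In either case (M) or (G), there are $c>0$ and a system of the same form, satisfying Assumptions 3 and 4, such that for all $N\ge2$, $n\ge1$ and $0<\eta\le1/11$,
$$K_{\rm quantile}(\eta)>\min\{N/2-1,\ e^{cn}/3,\ k_*\}.$$
On this system, $K_{\rm Para}(\eta)=O(\log(N/\eta))$ and $K_{\rm single}(\eta)=O(\log(Nn/\eta))$.

### 3.4 Computational complexity

Each iteration contains one round of fine solves. In case (M), if $N\ge3$ and $n\ge50\log(3N/2)$, the speed-up of Prob-GParareal on our system is therefore below $2N/(N-2)$. For the value $n=5000$ used by Gattiglio et al. (2026), this covers every such $N\le10^{43}$. Parallelizing over the samples can make one iteration as cheap as an iteration of GParareal, but the total costs still differ through the number of iterations.

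## 4. A system on which averaging fails

The state contains a position $w\in\mathbb R^2$ and a phase $z\in\mathbb R$. The correction sets the phase, and the phase selects the next position on a curve.

For the sample mean, the curve is a semicircle. Most phases select one endpoint, and one sixteenth of them select the other. While the correction is uncertain on the curve, the samples divide between the endpoints, so their mean lies inside the circle. A fine solve there leaves the correction uncertain on the curve. A single trajectory, by contrast, usually visits the same endpoint as the exact solution and learns the correction where it is needed.

### 4.1 The curve

**Definition 13 (Trap).** Consider a smooth 1-periodic curve $\Phi:\mathbb R\to\mathbb R^2$ with $\|\Phi\|\ge1$, distinct points $v_1,\dots,v_J$ on it, and $\alpha_0>0$ with $\alpha_0(\|v_1-v_2\|-\frac1{50})^2>\frac2{121}$. Call $(s_1,\dots,s_n)$ *split* if each $v_j$ equals $\Phi(s_a)$ for at least $\alpha_0n$ indices $a$. These data form a *trap* for a training rule if the following hold, with constants independent of $n$.

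**(T1)** There is a compact set $V\ni0$, disjoint from the curve, such that the rule maps $\Phi(s_1),\dots,\Phi(s_n)$ into $V$ whenever $(s_1,\dots,s_n)$ is split.

**(T2)** There are $\sigma_0,c>0$ such that independent Gaussians $s_1,\dots,s_n$, with arbitrary means and standard deviations at least $\sigma_0$, are split with probability at least $1-3e^{-2cn}$.

**(T3)** There are $0<\ell<\ell'$ and $\beta\in(0,1)$ such that $\Phi$ is constant on $[-\ell',\ell']$, and every centered Gaussian pair has both entries within $\ell$ of $\mathbb Z$ with probability at least $1-\beta$.

**Lemma 14.** The sample mean has a trap with $\|\Phi\|=1$, $c=1/50$ and $\beta=1/4$. Every coordinatewise quantile has a trap.

The proof is in Appendix B.3. Given a trap, let $2r=\operatorname{dist}(V,\Phi(\mathbb R))$. Write $\sigma_X$ for the posterior standard deviation under $\mathcal K_0$ with inputs $X$.

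**Lemma 15.** In cases (M) and (G), there is $\sigma_*>0$ such that $\sigma_X(x)\ge\sigma_*$ whenever $X$ is finite, $|X|\le k_*$ and $\operatorname{dist}(x,X)\ge r$.

The proof is in Appendix A.

### 4.2 The solvers

Let $\psi:[0,\infty)\to[0,1]$ be smooth, equal to one near zero, and equal to zero on $[1/2,\infty)$. Set
$$\Psi(w,s)=\big(1-\psi(\|w\|)\psi(|s|)\big)\Phi(s),$$
and let $M\ge1$ be a Lipschitz constant of $\Psi$. Let $b(y)=y/\sqrt{1+\|y\|^2}$, which is 1-Lipschitz and bounded by one.

Write $u=(x,y)$ with $x=(w,z)\in\mathbb R^2\times\mathbb R$ and $y\in\mathbb R^3$. Let $e_z$ be the unit vector in the $z$ direction. From now on, the $g_i$ of the example are independent scalar $GP(0,\mathcal K_0)$ processes. With $\Gamma(x)=(\Psi(w,z/p),0)$, define
$$\mathscr G(x,y)=\big(\Gamma(x)+\delta b(y),\,-x\big),\qquad \mathscr F_i(x,y)=\mathscr G(x,y)+\varepsilon g_i(x)e_z,\qquad u_0=0.\tag{2}$$

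The parameters are chosen in the following order, with $Z\sim\mathcal N(0,1)$.

1. Put $\omega=(1-\beta)/100$ and $\varpi=\min\{\sigma_*/\sigma_0,\ \omega\}$.
2. Choose $\theta\in(0,1]$ with $M^\theta\le2$ and $\mathbb E\big((3LM|Z|/\varpi)^\theta-1\big)_+\le\omega$. This is possible by dominated convergence.
3. Choose $\varepsilon\in(0,1]$ with $(3L\varepsilon)^\theta\le\omega$, and put $p=\varepsilon\varpi$.
4. Choose $0<\delta\le\min\{r/3,\ 1/100,\ (\ell'-\ell)p\}$ with $(M\delta/p)^\theta\le\omega$. Then also $\delta^\theta\le\omega$.

### 4.3 The differential equation

The variable $y$ makes the maps injective, as in the Hénon map (Hénon, 1976). To realize them as flows, run the following four fields in succession, each for unit time, with $x$ fixed in the first three:
$$\dot y=-\tfrac12\|y\|^2y,\qquad \dot y=(\log\delta)\,y,\qquad \dot y=\Gamma(x)+\varepsilon g_i(x)e_z,\qquad (\dot x,\dot y)=\tfrac\pi2(y,-x).$$
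The first three send $y$ to $\delta b(y)+\Gamma(x)+\varepsilon g_i(x)e_z$. The last sends $(x,y)$ to $(y,-x)$. The composition is $\mathscr F_i$.

Now multiply these fields by smooth nonnegative bumps in time, each of integral one, supported in successive quarters of $(t_i,t_{i+1})$. Their sum defines an ODE whose flow over this interval is $\mathscr F_i$. The vector field is smooth in time and as smooth in space as the $g_i$. The coarse solver is the flow of the reduced model obtained by dropping $g_i$.

## 5. Discussion

Under Assumptions 3 and 4, Prob-GParareal converges geometrically at a rate independent of the time horizon. In the worst case, that rate is exponentially small in the number of samples being averaged. The loss comes from the choice of training input, and it disappears when the fine solver is evaluated at a sample.

The example is a designed worst case with a large, fixed Lipschitz constant, and it does not contradict the published benchmarks. For the Gaussian kernel we obtain a system for each $k_*$, not one system for all horizons. Theorem 5 uses independence across intervals, and so does not cover autonomous systems with a shared GP. Nuggets and estimated hyperparameters are also outside our analysis.

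## Appendix A. Additional details on Gaussian processes

We use standard facts about kernel interpolation (Wendland, 2004, Chapters 10 and 11). The posterior standard deviation $\sigma_X(u)$ is the RKHS distance from $\mathcal K(u,\cdot)$ to the span of $\{\mathcal K(v,\cdot):v\in X\}$. Equivalently,
$$\sigma_X(u)=\sup\{\phi(u):\ \|\phi\|_{\rm RKHS}\le1,\ \phi|_X=0\}.\tag{3}$$
Under Assumption 3, it follows that $\sigma_X$ is at most one, is $L$-Lipschitz, vanishes on $X$, and decreases as $X$ grows. Hence
$$\sigma_{i,k+1}(u)\le\min\{\sigma_{i,k}(u),\ L\|u-\bar u_{i,k}\|\}.\tag{4}$$
The kernels in (M) and (G) have finite second spectral moments, so they admit such a constant $L$.

**Proof of Lemma 15.** By stationarity, take $x=0$. In case (M), the RKHS is a Sobolev space. It contains a smooth bump equal to one at zero and supported in the open ball of radius $r$. Apply (3) to this bump.

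In case (G), the RKHS contains every polynomial multiple of $\mathcal K_0(\cdot,0)$ (Steinwart et al., 2006). The function
$$\phi(v)=\mathcal K_0(v,0)\prod_{x'\in X}\big(1-\langle v,x'\rangle/\|x'\|^2\big)$$
equals one at zero and vanishes on $X$. The polynomial has degree at most $k_*$, and its coefficients are bounded in terms of $r$ and $k_*$. The RKHS norm of $\phi$ is therefore bounded uniformly in $X$, and (3) applies. $\blacksquare$

We condition in two ways. Let $\mathcal H_i$ be generated by the $g_j$ and all sampling noises on the intervals $j<i$. Let $\mathcal I_k$ be generated by the noises of the iterations $l<k$ and the observations $g_i(\bar u_{i,l})$ with $l<k$ and $i<N$.

**Lemma 16.** Let Assumption 3 hold, without freezing.

**(a)** For each algorithm, $u_i$ and all iterates and training inputs at $t_i$ are $\mathcal H_i$-measurable. If $Y$ is $\mathcal H_i$-measurable, then given $\mathcal H_i$,
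$$g_i(Y)-\mu_{i,k}(Y)\sim\mathcal N\big(0,\sigma_{i,k}(Y)^2I_d\big).$$

**(b)** For $k\ge1$, the paths $(u_i)_i$ and $(U^{(a)}_{i,k})_i$ have the same conditional law given $\mathcal I_k$. In particular, $\sigma_{i,k}(u_i)$ and $\sigma_{i,k}(U^{(a)}_{i,k})$ have the same law.

*Proof.* Measurability in (a) follows by induction on $i$. Since $g_i$ is independent of $\mathcal H_i$, the points $Y$ and $X_{i,k}$ may be treated as fixed. The claim is then the usual law of the GP prediction error.

For (b), we show by induction on $k$ that, given $\mathcal I_k$, the $g_i$ are independent GPs with the usual posterior laws. The inputs $\bar u_{i,k}$ depend only on $\mathcal I_k$ and on the noises of iteration $k$, which are independent of the $g_i$ and $\mathcal I_k$. After conditioning on these noises, passing to $\mathcal I_{k+1}$ amounts to observing each GP at a fixed point. This proves the induction step.

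Since $u_0,\dots,u_i$ depend only on $g_0,\dots,g_{i-1}$, the exact solution is, given $\mathcal I_k$, a Markov chain with the transitions (1). $\blacksquare$

## Appendix B. Proof of theoretical results

We repeatedly use $(s+t)^\theta\le s^\theta+t^\theta$ for $s,t\ge0$.

### B.1 Proof of Theorem 5 and Corollary 6

We may assume $\varepsilon>0$. Fix $k\ge1$ and put
$$S_k=\max_{i<N}\mathbb E\,\sigma_{i,k}(u_i)^\theta,\quad B=\frac A{1-\gamma},\quad \kappa=(2d)^{\theta/2},\quad L_1=\sqrt d\,L,\quad \lambda=(\varepsilon L_1)^\theta.$$
We will show that $S_{k+1}\le(1-q^m/2)S_k$. The idea is that each sample imitates the exact dynamics for a fixed number of steps with probability bounded below.

**Step 1: errors and defects.** Let $Y_0=u_0$, and let $Y$ follow (1) with noises $\tilde\xi_j$. We allow $\tilde\xi_j$ to depend on $Y_j$, $g_j$, $X_{j,k}$ and a fresh independent random seed. Include the seeds of the steps before $j$ in $\mathcal H_j$. Then $Y_j$ is $\mathcal H_j$-measurable and Lemma 16(a) still applies. The defect of step $j$ is
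$$Y_{j+1}-\mathscr F_j(Y_j)=\sigma_{j,k}(Y_j)\,\Lambda(\tilde\xi_j-\zeta_j),\qquad \zeta_j=\frac{g_j(Y_j)-\mu_{j,k}(Y_j)}{\sigma_{j,k}(Y_j)}.$$
Where $\sigma_{j,k}(Y_j)>0$, the vector $\zeta_j$ is standard Gaussian given $\mathcal H_j$. Elsewhere the defect vanishes and we set $\zeta_j=0$.

Put $e_j=L_1^\theta\,\mathbb E\|Y_j-u_j\|^\theta$ and $r_j=L_1^\theta\,\mathbb E\|Y_{j+1}-\mathscr F_j(Y_j)\|^\theta$. We have
$$Y_i-u_i=\sum_{j<i}\Big(\mathscr F_{j+1:i}(Y_{j+1})-\mathscr F_{j+1:i}(\mathscr F_j(Y_j))\Big).$$
The map $\mathscr F_{j+1:i}$ is independent of $\mathcal H_{j+1}$, and both of its arguments are $\mathcal H_{j+1}$-measurable. Assumption 4 therefore gives
$$e_i\le A\sum_{j<i}\gamma^{i-1-j}r_j.\tag{5}$$

**Step 2: ordinary samples.** If $\tilde\xi_0,\dots,\tilde\xi_j$ are fresh standard Gaussians, then $Y$ is so far a copy of a sample. Lemma 16(b) gives
$$r_j\le\lambda\kappa\,\mathbb E\,\sigma_{j,k}(Y_j)^\theta\le\lambda\kappa S_k.\tag{6}$$
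By (5),
$$\mathbb E\|U^{(a)}_{i,k}-u_i\|^\theta\le C_0S_k.\tag{7}$$

**Step 3: steered samples.** Choose an integer $T\ge1$ and $\tau>0$ with
$$B\lambda\kappa\gamma^T\le\tfrac18,\qquad \lambda\tau(1+B\lambda\kappa)\le\min\{\lambda\kappa,\ 1/(8B)\}.$$
For independent standard Gaussian vectors $\xi,\zeta$, choose $\rho,R>0$ with
$$\rho^\theta+\mathbb E\big[\|\xi-\zeta\|^\theta\mathbf 1_{\|\zeta\|>R}\big]\le\tau.$$
Set $\pi_0=\min_{\|v\|\le R}\mathbb P(\|\xi-v\|\le\rho)>0$ and $q=\pi_0^T/2$.

Fix $i<N$. Use ordinary noise at the steps $j<i-T$, and *steer* the remaining steps $j<i$ as follows. If $\|\zeta_j\|\le R$, draw $\tilde\xi_j$ from the standard Gaussian law conditioned on $\|\tilde\xi_j-\zeta_j\|\le\rho$. Otherwise use ordinary noise. Since $\sigma_{j,k}$ is $L_1$-Lipschitz, a steered step satisfies
$$r_j\le\lambda\tau\,\mathbb E\,\sigma_{j,k}(Y_j)^\theta\le\lambda\tau(S_k+e_j).$$

Suppose that $r_l\le\lambda\kappa S_k$ for all $l<j$. Then (5) gives $e_j\le B\lambda\kappa S_k$, so a steered step $j$ has
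$$r_j\le\min\{\lambda\kappa,\ 1/(8B)\}\,S_k.$$
Starting from (6), induction proves this bound for all steered steps. Splitting the sum (5) at $i-T$ gives
$$e_i\le B\gamma^T\lambda\kappa S_k+S_k/8\le S_k/4.$$

**Step 4: removing the steering.** Let $\mathcal J$ be generated by all the $g_j$ and the noises of the iterations before $k$. Define
$$W=2L_1^\theta\,\mathbb E\big[\|Y_i-u_i\|^\theta\mid\mathcal J\big],\qquad\text{so that}\qquad \mathbb EW\le S_k/2.$$
By Markov's inequality, $L_1^\theta\|Y_i-u_i\|^\theta\le W$ with conditional probability at least $1/2$. Given $\mathcal J$, the steered noise sequence has density at most $\pi_0^{-T}$ with respect to ordinary noise. Hence
$$\mathbb P\big(L_1^\theta\|U^{(a)}_{i,k}-u_i\|^\theta\le W\mid\mathcal J\big)\ge q.$$

The samples are independent given $\mathcal J$, so with conditional probability at least $q^m$ this event holds for all $a\le m$. A rule of size $m$ satisfies $\|\bar u_{i,k}-u_i\|\le\sqrt d\max_{a\le m}\|U^{(a)}_{i,k}-u_i\|$. In that case (4) gives $\sigma_{i,k+1}(u_i)^\theta\le W$. Since also $\sigma_{i,k+1}\le\sigma_{i,k}$,
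$$\mathbb E\big[\sigma_{i,k+1}(u_i)^\theta\mid\mathcal J\big]\le\sigma_{i,k}(u_i)^\theta-q^m\big(\sigma_{i,k}(u_i)^\theta-W\big)_+\le(1-q^m)\,\sigma_{i,k}(u_i)^\theta+q^mW.$$
Taking expectations and the maximum over $i$ yields $S_{k+1}\le(1-q^m/2)S_k$. Together with $S_1\le1$ and (7), this proves the theorem.

For the corollary, Markov's inequality and a union bound show that some sample has error above $\eta$ with probability at most $NnC_0\eta^{-\theta}e^{-(k-1)q^m/2}$. This gives the second term of the minimum. For the first, suppose that all samples are exact up to $t_{k-1}$ at iteration $k-1$. Then $u_j\in X_{j,k}$ for $j\le k-1$, so all samples are exact up to $t_k$ at iteration $k$. $\blacksquare$

### B.2 Proof of Proposition 7

Write $U=U^{(a)}_{i,k}$, and let $E_k<\infty$ be the maximal mean squared error at iteration $k$. Given $\mathcal H_i$, the vectors
$$g_i(u_i)-\mu_{i,k}(u_i),\qquad \mu_{i,k}(u_i)-\mu_{i,k}(U),\qquad \sigma_{i,k}(U)\xi^{(a)}_{i,k}$$
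are independent centered Gaussians. The second is a conditional expectation of $g_i(u_i)-g_i(U)$, so its coordinates have variance at most $L^2\|U-u_i\|^2$. By Lemma 16(b), (4) and Jensen's inequality,
$$\mathbb E\,\sigma_{i,k}(U)^2=\mathbb E\,\sigma_{i,k}(u_i)^2\le L^2E_{k-1}.$$
Subtracting the exact recursion from (1) now gives
$$E_k\le(L_{\mathscr G}^2+L_c^2)E_k+2L_c^2E_{k-1}\le\tfrac14E_k+\tfrac12E_{k-1}.\qquad\blacksquare$$

### B.3 Proof of Lemma 14

By its Fourier series, the density modulo one of a Gaussian with any mean and standard deviation at least $\sigma_0$ is bounded below by
$$1-2\sum_{j\ge1}e^{-2\pi^2j^2\sigma_0^2}.\tag{8}$$

**The mean.** Let $\chi:\mathbb R\to[0,\pi]$ be smooth and 1-periodic, with $\chi(s)=0$ when $\operatorname{dist}(s,\mathbb Z)\le\frac12-\frac1{31}$, and $\chi(s)=\pi$ when $\operatorname{dist}(s,\mathbb Z)\ge\frac12-\frac1{32}$. Take
$$\Phi=(\cos\chi,\sin\chi),\qquad v_1=(1,0),\qquad v_2=(-1,0),\qquad \alpha_0=1/200.$$

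In a split sample, at least $n/200$ pairs of opposite unit vectors cancel. Thus (T1) holds with $V$ the closed disc of radius $0.99$ about the origin.

For $\sigma_0=1$, the bound (8) exceeds $16/17$. Each $v_j$ is therefore selected with probability at least $1/17$. If $H$ counts its occurrences, then
$$\mathbb P(H<n/200)\le e^{n/100}\,\mathbb Ee^{-2H}\le\exp\Big(\frac n{100}-\frac{n(1-e^{-2})}{17}\Big)\le e^{-n/25}.$$
This gives (T2) with $c=1/50$.

For (T3), take $\ell=\frac7{15}$ and $\ell'=\frac12-\frac1{31}$. If $s$ is a centered Gaussian, then $|s|$ is zero or has a nonincreasing density. The interval $(j+\frac7{15},j+\frac8{15})$ is the last eighth of $(j,j+\frac8{15})$. Summing over $j\ge0$ gives $\mathbb P(\operatorname{dist}(s,\mathbb Z)>\ell)\le1/8$, and a union bound gives $\beta=1/4$.

**Quantiles.** If $\alpha\ne1/2$, take $J=2$ and the points $(1,2),(2,1)$. If $\alpha=1/2$, take $J=3$ and the points $(1,2),(2,3),(3,1)$. In each coordinate, every value $1,\dots,J$ occurs once. Put $j_*=\lceil\alpha J\rceil$. Since $\alpha J$ is not an integer, there is $\iota\in(0,1/4)$ such that $\alpha_0=(1-2\iota)/J$ satisfies
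$$\alpha_0j_*>\alpha,\qquad \alpha_0(J-j_*+1)>1-\alpha.$$

Let $\Phi$ equal $v_j$ on the interval of length $(1-\iota)/J$ centered at $(j-1)/J$, and let it move smoothly along straight segments in between. The curve avoids $V=\{0,(j_*,j_*)\}$. By the two inequalities, the quantile of a split sample is $(j_*,j_*)$, which proves (T1).

For large $\sigma_0$, (8) shows that each $v_j$ has probability at least $(1-3\iota/2)/J$. Hoeffding's inequality then gives (T2).

For (T3), take $\ell=1/8$ and $\ell'=(1-\iota)/(2J)$. The periodic tent function $\phi(s)=(1-8\operatorname{dist}(s,\mathbb Z))_+$ has mean $1/8$ and nonnegative, summable Fourier coefficients. A centered Gaussian pair $(s,s')$ has a positive characteristic function, so $\mathbb E\,\phi(s)\phi(s')\ge1/64$. We may therefore take $\beta=63/64$. $\blacksquare$

### B.4 Proof of the lower bounds in Theorem 8 and Proposition 12

**Initialization.** Call $x=(w,z)$ *active* if $\|w\|\ge1/2$ or $|z|\ge p/2$. At an active state, $\Gamma(x)=(\Phi(z/p),0)$. The next position is then within $\delta$ of $\Phi(z/p)$, so the next state is also active, whatever correction is added to $z$.

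The coarse trajectory is identically zero. Since $0\in X_{0,k}$, every algorithm computes $u_1$ exactly for $k\ge1$. Let $\Omega_0$ be the event $|g_0(0)|\ge\varpi/2$, which has probability at least $1-1/200$. On $\Omega_0$, the exact solution and all iterates with $k\ge1$ are active from $t_1$ onward. Their positions are within $\delta$ of the curve from $t_2$ onward.

Fix any sequence $(g_i)$ in $\Omega_0$. At $k=0$, the error at $t_N$ is at least $1-\delta$. Now fix an integer $k$ with
$$1\le k\le\min\{N/2-1,\ e^{cn}/3,\ k_*\}.$$

**One step.** Call interval $j\ge2$ *blind at iteration $l$* if every input in $X_{j,l}$ has its position within $2\delta$ of $V$. All such intervals are blind at iteration one, because $0\in V$. Blindness at iteration $l$ implies blindness at earlier iterations.

Suppose that $j$ is blind at an iteration $l\le k$. Every sample at $t_j$ is then at distance at least $2r-3\delta\ge r$ from $X_{j,l}$ in the position coordinates. By Lemma 15, the noise added to its phase has standard deviation at least $\varepsilon\sigma_*\ge p\sigma_0$. Given the computation so far, the new scaled phases $z^{(a)}_{j+1}/p$ are independent Gaussians to which (T2) applies.

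Call the pair $(j,l)$ *exceptional* if interval $j$ is blind at iteration $l$, its step is performed in that iteration, and the resulting scaled phases are not split. Each pair is exceptional with probability at most $3e^{-2cn}$.

If the scaled phases at $t_{j+1}$ are split, then the training input at $t_{j+2}$ has its position within $2\delta$ of $V$. This follows from (T1), because moving each point by at most $\delta$ moves each coordinate of a mean or quantile by at most $\delta$.

**Induction over iterations.** Consider the pairs
$$(N-2j,\ l)\qquad\text{with}\qquad j,l\ge1,\quad j+l\le k+1.$$
There are at most $k^2$ of them, and their interval indices are at least two. With probability at least $1-3k^2e^{-2cn}\ge2/3$, none is exceptional.

On this event, we claim that interval $N-2j$ is blind at iteration $l$ for all these pairs. This holds for $l=1$. Suppose that it holds for $l$, and let $j+l+1\le k+1$. Both $N-2j$ and $N-2j-2$ are blind at iteration $l$. The most recent step on interval $N-2j-2$, up to iteration $l$, therefore produced split phases. Such a step exists even with freezing, since every step is performed in iteration one. Any new input on interval $N-2j$ thus has its position within $2\delta$ of $V$, which proves the claim.

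**Conclusion.** In particular, interval $N-2$ is blind at iteration $k$, and the scaled phases at $t_{N-1}$ are split. At $t_N$, at least $\alpha_0n$ samples have positions within $\delta$ of $v_1$, and as many within $\delta$ of $v_2$. Wherever $u_N$ lies,
$$W_2(\delta_{u_N},\widehat P_{N,k})^2\ge\frac{\alpha_0}2\big(\|v_1-v_2\|-2\delta\big)^2>\frac1{121}.$$
The probability of reaching accuracy $1/11$ at iteration $k$ is therefore at most $1/3+1/200<1/2$. $\blacksquare$

### B.5 Proof of the remaining claims in Theorem 8 and Proposition 12

Assumption 3 holds by construction. Assumption 4 and the fast rates follow from one estimate.

**Lemma 17.** For the system (2), let $u_i=(x_i,y_i)$ and $u_i'=(x_i',y_i')$, $i\ge i_0$, be $\mathcal H_i$-measurable sequences with
$$u_{i+1}=\mathscr F_i(u_i),\qquad u'_{i+1}=\mathscr G(u_i')+\varepsilon\hat g_ie_z.$$
Suppose that, given $\mathcal H_i$, the pair $(g_i(x_i),\hat g_i)$ is centered Gaussian and its difference has standard deviation at most $3LD_i$, where $D_i$ is $\mathcal H_i$-measurable. Suppose also that either all $x_i,x_i'$ are active, or $\hat g_i=g_i(x_i')$ for all $i$. Put $e_i=\mathbb E\|x_i'-x_i\|^\theta$ and $e_{i_0-1}=\mathbb E\|y'_{i_0}-y_{i_0}\|^\theta$. Then, for $i\ge i_0$,
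$$e_{i+2}\le(\beta+2\omega)\,\mathbb ED_i^\theta+\omega\,\mathbb ED_{i+1}^\theta+4\omega\max\{e_{i-1},e_i,e_{i+1}\}.\tag{9}$$

*Proof.* Write $\Delta_i=\hat g_i-g_i(x_i)$ and $\Delta\Gamma=\Gamma(x'_{i+1})-\Gamma(x_{i+1})$. From (2),
$$\|x'_{i+2}-x_{i+2}\|\le\|\Delta\Gamma\|+\varepsilon|\Delta_{i+1}|+\delta\|x_i'-x_i\|.$$
By the choice of $\varepsilon$ and $\delta$, the last two terms contribute at most $\omega\,\mathbb ED_{i+1}^\theta+\omega e_i$ to $e_{i+2}$.

Let $Q$ be the event that $g_i(x_i)/\varpi$ or $\hat g_i/\varpi$ is farther than $\ell$ from $\mathbb Z$. By (T3), $\mathbb P(Q\mid\mathcal H_i)\le\beta$.

Let $Q'$ be the event that $x_{i+1}$ or $x'_{i+1}$ is inactive. In the first case of the lemma it is empty. In the second, both phases are conditionally Gaussian with variance $\varepsilon^2$, so $\mathbb P(Q'\mid\mathcal H_i)\le2\varpi/\sqrt{2\pi}\le\omega$.

Outside $Q\cup Q'$, both states are active and both scaled phases are within $\ell+\delta/p\le\ell'$ of $\mathbb Z$, so $\Delta\Gamma=0$. Outside $Q'$, the values of $\Gamma$ depend only on the phases. Consequently,
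$$\|\Delta\Gamma\|\le\frac M\varpi|\Delta_i|\,\mathbf 1_{Q\cup Q'}+\frac{M\delta}p\|y_i'-y_i\|+M\|w'_{i+1}-w_{i+1}\|\,\mathbf 1_{Q'}.$$

Given $\mathcal H_i$, we have $|\Delta_i|\le3LD_i|Z|$ for a standard Gaussian $Z$. Put $\Xi=(3LM|Z|/\varpi)^\theta$ and use $\Xi\,\mathbf 1_{Q\cup Q'}\le\mathbf 1_{Q\cup Q'}+(\Xi-1)_+$. The $\theta$-moment of the first term is then at most $(\beta+2\omega)\,\mathbb ED_i^\theta$. That of the second is at most $\omega e_{i-1}$. The positions $w_{i+1},w'_{i+1}$ are $\mathcal H_i$-measurable, so that of the third is at most $2\omega e_{i+1}$. Adding the five contributions proves (9). $\blacksquare$

**Contraction on average.** Take two exact trajectories starting from fixed points $u,v$ at time $i_0=j$. Lemma 17 applies with $\hat g_i=g_i(x_i')$ and $D_i=\|x_i'-x_i\|$, and gives
$$e_{i+2}\le(\beta+7\omega)\max\{e_{i-1},e_i,e_{i+1}\}.$$
Since $\mathscr G$ is Lipschitz, the values $e_{j-1},e_j,e_{j+1}$ are at most a constant times $\|u-v\|^\theta$. Also $\mathbb E\|u_i'-u_i\|^\theta\le e_i+e_{i-1}$. Assumption 4 follows with $\gamma=(\beta+7\omega)^{1/3}<1$.

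**The three fast methods.** Condition on $\Omega_0\in\mathcal H_1$. Apply Lemma 17 with $i_0=1$ to the exact solution and the $k$th iterate, $k\ge1$. For the single-sample rule, take any one of the samples; their errors have the same law. All these states are active, by Appendix B.4.

Let $x_{i,k}$ be the $x$-part of the iterate, and $\bar x_{i,k-1}$ that of the previous training input. The value $\hat g_i$ is
$$g_i(\bar x_{i,k-1}),\qquad \mu_{i,k}(x_{i,k}),\qquad\text{or}\qquad \mu_{i,k}(x_{i,k})+\sigma_{i,k}(x_{i,k})\xi,$$
for Parareal, GParareal and the single-sample rule, respectively. Each is centered Gaussian jointly with $g_i(x_i)$, given $\mathcal H_i$.

For Parareal we may take $D_i=\|\bar x_{i,k-1}-x_i\|$. For the other two methods, Lemma 16(a) bounds the conditional standard deviation of $\hat g_i-g_i(x_i)$ by $L\|x_{i,k}-x_i\|+\sqrt2\,\sigma_{i,k}(x_{i,k})$. By (4), we may take
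$$D_i=\|x_{i,k}-x_i\|+\|\bar x_{i,k-1}-x_i\|.$$

Let $E_k=\max_{i\le N}\mathbb E[\|x_{i,k}-x_i\|^\theta\mid\Omega_0]$, which is finite. In all three methods the training input is itself an iterate, so its error moment is at most $E_{k-1}$. The iterate is exact at $t_0$ and $t_1$, and $e_2\le\omega\,\mathbb ED_1^\theta$. Taking the maximum over $i$ in (9) gives
$$E_k\le\frac{\beta+3\omega}{1-4\omega}\,E_{k-1}\qquad\text{for Parareal.}$$
The factor is below one for every trap. Together with Corollary 6 for the single-sample rule and the union bound below, this completes the proof of Proposition 12.

For the trap of the mean, $\beta=1/4$ and $\omega=3/400$. All three methods then satisfy
$$E_k\le\frac{\beta+3\omega}{1-\beta-7\omega}\,E_{k-1}\le\tfrac12E_{k-1}.$$
Moreover $\|x_{i+1}\|\le1+\delta+\varepsilon|g_i(x_i)|$, so $E_0\le3$. The full state therefore has conditional error moment at most $6\cdot2^{-k}$. By Markov's inequality and a union bound, accuracy $\eta\le1$ fails with probability at most
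$$\frac1{200}+\frac{6Nn\,2^{-k}}{\eta},$$
with $n=1$ for the deterministic methods. This is below $1/2$ once $2^k\ge13Nn/\eta$, which proves Theorem 8(ii). $\blacksquare$

## References

P. Diaconis and D. Freedman. Iterated random functions. *SIAM Review*, 41(1):45–76, 1999.

M. J. Gander and E. Hairer. Nonlinear convergence analysis for the parareal algorithm. In *Domain Decomposition Methods in Science and Engineering XVII*. Springer, 2008.

M. J. Gander and S. Vandewalle. Analysis of the parareal time-parallel time-integration method. *SIAM Journal on Scientific Computing*, 29(2):556–578, 2007.

G. Gattiglio, L. Grigoryeva, and M. Tamborrino. Nearest neighbors GParareal: Improving scalability of Gaussian processes for parallel-in-time solvers. arXiv:2405.12182, 2024.

G. Gattiglio, L. Grigoryeva, and M. Tamborrino. Prob-GParareal: A probabilistic numerical parallel-in-time solver for differential equations. *Journal of Machine Learning Research*, 27, 2026. arXiv:2509.03945.

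X. Gonzalez, L. Kozachkov, D. M. Zoltowski, K. L. Clarkson, and S. W. Linderman. Predictability enables parallelization of nonlinear state space models. In *Advances in Neural Information Processing Systems*, 2025. arXiv:2508.16817.

M. Hénon. A two-dimensional mapping with a strange attractor. *Communications in Mathematical Physics*, 50:69–77, 1976.

J.-L. Lions, Y. Maday, and G. Turinici. Résolution d'EDP par un schéma en temps «pararéel». *Comptes Rendus de l'Académie des Sciences, Série I*, 332:661–668, 2001.

Z. Lu et al. Towards a modern theory of time parallelization for nonlinear ODEs. arXiv:2612.35749, 2026.

I. Osband, D. Russo, and B. Van Roy. (More) efficient reinforcement learning via posterior sampling. In *Advances in Neural Information Processing Systems*, 2013.

K. Pentland, M. Tamborrino, D. Samaddar, and L. C. Appel. Stochastic parareal: An application of probabilistic methods to time-parallelization. *SIAM Journal on Scientific Computing*, 2022. arXiv:2106.10139.

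K. Pentland, M. Tamborrino, T. J. Sullivan, J. Buchanan, and L. C. Appel. GParareal: A time-parallel ODE solver using Gaussian process emulation. *Statistics and Computing*, 33, 2023a. arXiv:2201.13418.

K. Pentland, M. Tamborrino, and T. J. Sullivan. Error bound analysis of the stochastic parareal algorithm. *SIAM Journal on Scientific Computing*, 45, 2023b. arXiv:2211.05496.

I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 52(10):4635–4643, 2006.

E. Vazquez and J. Bect. Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. *Journal of Statistical Planning and Inference*, 140(11):3088–3095, 2010.

H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2004.
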